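# Wide Two-Layer Networks Leak Their Training Inputs through Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be trained on adversarial perturbations from which the underlying images have been removed. This is regarded as evidence that perturbations carry class features. We ask whether the images have really been removed, and prove for wide two-layer networks that they have not. Training inputs can be reconstructed up to scale from their perturbations alone, without the network, the true labels, or auxiliary data. The leak is carried by the vanishing fraction of neurons that change their activation during training. For any dataset satisfying three explicit conditions, principal component analysis recovers the inputs outside their leading directions. For a broad class of high-dimensional distributions, a polynomial-time decoder succeeds even when the labels are random. In dimension $d$, it uses $\omega(d)$ perturbations, and this order is optimal: for Gaussian inputs with random labels, $o(d)$ perturbations asymptotically reveal at most $1/17$ of the energy of an input.

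## 1 Introduction

Adversarial examples [1] are inputs altered by small perturbations that mislead a classifier. According to the feature hypothesis [2], these perturbations consist of class features, although they look like noise. The main evidence is perturbation learning, in which a network trained on mislabeled adversarial examples classifies clean data correctly.

Kumano, Kera, and Yamasaki [3] studied this phenomenon for wide two-layer networks. In their Scenario (a), the images are discarded, and the learner sees only perturbations and target labels. They express each perturbation as a weighted sum of all training samples and suggest that one perturbation may therefore carry the whole training set. However, a sum need not determine its summands, and they give no way to extract a sample. Their formula could equally suggest that individual samples are averaged away.

In this study, we ask *whether the training inputs can be read back from the perturbations, and how many perturbations this takes*. Both the network and the points at which its gradient was evaluated are unknown. Our contributions are the following.

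- We determine the direction of a perturbation at polynomial width, for any distinct training inputs. Besides the weighted sum in [3], it contains a multiple of the perturbed input itself.
- We isolate this multiple by principal component analysis. The guarantee assumes no sampling model, and its main condition is of margin type.
- We give a polynomial-time decoder that needs no margin and does not know the data distribution. It recovers almost all inputs from $\omega(d)$ perturbations. For Gaussian inputs with random labels, we prove that no method succeeds with $o(d)$.

## 2 Background and Related Work

### 2.1 Perturbation Learning and Data Reconstruction

Perturbation learning was introduced in [2]. It was analyzed for nearly orthogonal samples in [4] and for wide networks in [3]. These studies concern the predictions of a second classifier, rather than the recovery of samples.

Training data have been reconstructed from network parameters [5, 6] and parameter gradients [7]. Recent guarantees include identifiability for random features [8] and finite-width recovery from the change in parameters [9]. All of these methods use the model.

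Input gradients have been studied as explanations. At chosen inputs they reveal a two-layer network [10], and they permit membership inference [11]. The closest work is by Zhao et al. [12], who empirically recover images from saliency maps. Their inversion network is trained with auxiliary images and queries to the model. To our knowledge, no reconstruction guarantee was known from input gradients alone (cf. Table 1).

### 2.2 Theoretical Framework: Lazy Training

A wide network stays close to its linearization, and its values are described by the neural tangent kernel [13, 14]. Derivatives of the kernel predictor have been used to generate attacks [15], and input Jacobians have been analyzed for smooth activations [16]. For ReLU, only $O(\sqrt m)$ of the $m$ neurons change their activation at a given input [17]. We compute their contribution at training points, where the kernel predictor is not differentiable. We then expand the kernel in high dimension, following the approach of [18].

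**Table 1:** Comparison with existing reconstruction results.

| | [8] | [12] | This work |
|---|---|---|---|
| Observation | Span of training features | Saliency maps, predictions | Perturbations |
| Model access | Feature map | Queries | None |
| Auxiliary data | None | Required | None |
| Result | Identifiability, $N=O(d)$ | Empirical | Polynomial time, including $N\gg d$ |

## 3 Theoretical Results

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. We set $\sin\angle(a,b)=1$ if $a$ or $b$ is zero. Unless stated otherwise, constants $C,c>0$ depend only on the parameters $\gamma$ and $K$ below. The symbols $O_P$ and $o_P$ denote orders in probability as $d\to\infty$.

### 3.1 Problem Setup

**Network.** We use the network of [3],
$$f(x;t)=\sum_{i=1}^m\alpha_i\phi(\langle v_i(t),x\rangle+a_i(t)),\qquad \phi(s)=\max(\gamma s,s),\quad \gamma\in[0,1).$$
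The initial values $v_i(0)\sim\mathcal N(0,I/d)$, $a_i(0)\sim\mathcal N(0,1)$, and $\alpha_i\sim\mathcal N(0,1/m)$ are independent. The $\alpha_i$ are not trained.

**Training.** The data are $(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$ for $n\le N$. The loss satisfies $0<\ell'\le1$, as the identity and logistic losses do. With $\ell'_k(t):=\ell'(-y_kf(x_k;t))$, gradient flow is
$$\frac{d}{dt}(v_i,a_i)=\frac{\alpha_i}{N}\sum_{k=1}^N y_k\ell'_k(t)\sigma_{ik}(t)\,(x_k,1).\tag{1}$$
Here $\sigma_{ik}(t)$ is a subgradient of $\phi$ at the preactivation of neuron $i$ on $x_k$. Any value in $[\gamma,1]$ is allowed at the kink. Training stops at time $T$, and we put $\lambda_k:=\int_0^T\ell'_k(t)\,dt$.

**Adversarial perturbations.** The single-step attack with target $y_n^{\rm adv}\in\{\pm1\}$ is
$$r_n=\epsilon\,y_n^{\rm adv}u_n,\qquad u_n:=\frac{G_n}{\|G_n\|},\qquad G_n:=\sum_i\alpha_i\sigma_{in}(T)v_i(T),$$
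with $u_n:=0$ if $G_n=0$. The dataset $\{(r_n,y_n^{\rm adv})\}$ of Scenario (a) reveals the $u_n$.

> **Setting 3.1 (Reconstruction).** A decoder receives $\gamma$ and $u_1,\dots,u_L$, where $L\le N$. It outputs $\hat x_1,\dots,\hat x_L$, and its error is $\frac1L\sum_{n\le L}\sin^2\angle(\hat x_n,x_n)$.

Thus each input is sought up to a nonzero factor, which may be negative.

### 3.2 Main Results

Let $\bar x:=(x/\sqrt d,1)$ and $\nu_x:=\|\bar x\|$, and let $\theta=\theta(x,z)$ be the angle between $\bar x$ and $\bar z$. Put $\kappa:=(1-\gamma)^2/(2\pi)$. The expected product of activation derivatives at $x$ and $z$ is $\Phi(x,z)=\gamma+\kappa(\pi-\theta)$. For $x\ne z$, define
$$J(x,z):=\nabla_z\big[\Phi(x,z)(\langle x,z\rangle+1)\big]=\Phi(x,z)\,x+\kappa\,\frac{\langle x,z\rangle+1}{d\sin\theta}\left(\frac{x}{\nu_x\nu_z}-\frac{\cos\theta}{\nu_z^2}\,z\right).\tag{2}$$

> **Assumption 3.2 (Wide network).** The inputs are distinct, $\delta\in(0,1)$, and $m\ge(\Xi/\delta)^{C_0}$. Here $C_0$ is a sufficiently large absolute constant and
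> $$\Xi:=N+d+T+\max_n\|x_n\|+\max_{k\ne n}\|x_k-x_n\|^{-1}.$$

> **Theorem 3.3 (Direction of a perturbation).** Under Assumption 3.2, with probability at least $1-\delta$, for all $n$,
> $$G_n=\frac1N\sum_{k\ne n}y_k\lambda_kJ(x_k,x_n)+\nabla f(x_n;0)+\xi_n,\qquad\|\xi_n\|\le\frac{2\lambda_n\sqrt d\,\nu_{x_n}^2}{N}+\delta.$$
> Moreover, $\mathbb E\|\nabla f(x_n;0)\|^2\le1$.

By the last term of (2), *every other sample adds a multiple of $x_n$ to the perturbation of $x_n$*. This contribution need not be diluted as $N$ grows. With $\lambda:=\max_k\lambda_k$, it equals $-\kappa\lambda b_nx_n/\nu_{x_n}^2$, where
$$b_n:=\frac1{Nd\lambda}\sum_{k\ne n}y_k\lambda_k(\langle x_k,x_n\rangle+1)\cot\theta(x_k,x_n).$$
This is a normalized kernel prediction with $\cot\theta$ in place of $\Phi$.

We first take $L=N$. Let $\Lambda_1\ge\Lambda_2\ge\cdots$ be the eigenvalues of $\frac1N\sum_n x_nx_n^\top$. For $0\le r<d$, let $P$ be the orthogonal projection that removes its top $r$ eigenvectors. Define $\hat P$ in the same way from the observed $u_n$.

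> **Theorem 3.4 (Reconstruction by principal components).** Under Assumption 3.2, the following holds with probability at least $1-2\delta$. If, for all $n$,
>
> - *(Norm condition)* $\|x_n\|^2\le Kd$ and $\|Px_n\|^2\ge d/K$,
> - *(Spread condition)* $\frac1N\sum_{k\ne n}d/\|x_k-x_n\|^2\le K$,
> - *(Margin condition)* $|b_n|\ge1/K$,
>
> then
> $$\frac1N\sum_n\sin^2\angle(\hat Pu_n,Px_n)\le C\left(\frac{(r+1)\Lambda_{r+1}}d+\frac1{N^2}+\frac1{\delta d\lambda^2}\right).$$

**Geometrical perspective.** The weighted sum of samples lies near the leading principal subspace. What remains of a perturbation outside that subspace is the fine detail of its own input.

For example, consider the mean-shifted Gaussian data of [3], with $x_n\sim\mathcal N(0.3y_n\mathbf 1,I)$, balanced classes, identity loss, and $T\ge1$. Let $N,d\to\infty$ with $\log N=o(d)$, and take $r=1$. With probability tending to one, the top eigenvector approaches $\mathbf 1/\sqrt d$ and $\Lambda_2=O(1+d/N)$. Also, uniformly in $n$,
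$$y_nb_n\to0.045(\cot\theta_++\cot\theta_-)>0,\qquad\cos\theta_\pm=(1\pm0.09)/2.09.$$
All three conditions hold, and the error is $O(1/d+1/N)$ for fixed $\delta$.

The margin condition fails when the class signal is weak or absent. Our next result shows that the inputs leak nevertheless.

> **Assumption 3.5 (High-dimensional data).** The samples are i.i.d. with $\mathbb Ex=0$ and $\mathbb Ey=0$. For a fixed $K$:
>
> - The covariance $\Sigma$ satisfies $\operatorname{tr}\Sigma=d$ and $\Sigma\succeq I/K$.
> - The Poincaré inequality $\operatorname{Var}h(x)\le K\,\mathbb E\|\nabla h(x)\|^2$ holds.
> - For every unit vector $e$, the density of $\langle e,x\rangle$ is at most $K$.
>
> The loss is $\ell(s)=s$. As $d\to\infty$, we have $N/d\to\infty$, $T/\sqrt N\to\infty$, and $m\ge(N+T)^{5C_0}$. Finally, $\mu:=\mathbb E[yx]$ and $\eta:=\|\mathbb E[y\mid x]\|_{L^2}$ satisfy
> $$\eta=o\big(d/\sqrt N+\sqrt d\,\|\mu\|\big).\tag{3}$$

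The inputs may be well-conditioned Gaussian or uniform on a cube or sphere. Condition (3) covers **every balanced labeling rule** when $N=o(d^2)$. It places no upper bound on $N$ if the labels are independent of the inputs, or if $\|\mu\|\gg d^{-1/2}$.

> **Theorem 3.6 (Reconstruction from $\omega(d)$ perturbations).** For every $K$, $\gamma$, and $\varepsilon>0$, there is a randomized polynomial-time decoder with the following property. Under Assumption 3.5, if $L/d\to\infty$, its error is at most $\varepsilon$ with probability tending to one.

The decoder knows none of $N$, $T$, $\Sigma$, and the labels.

> **Theorem 3.7 (No reconstruction from $o(d)$ perturbations).** In Assumption 3.5, let $x\sim\mathcal N(0,I)$ with independent uniform labels, $N\ge d^2$, and $T\ge N$. Suppose that the subgradients are chosen by a rule that commutes with rotations. If $1\le L=o(d)$, then every estimator $\hat x_1$ based on $u_1,\dots,u_L$ and all labels satisfies
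> $$\limsup_{d\to\infty}\mathbb E\cos^2\angle(\hat x_1,x_1)\le\mathbb E_{s\sim\mathcal N(0,1)}\frac{s^2}{16+s^2}\le\frac1{17}.$$

**Quantitative perspective.** Theorems 3.6 and 3.7 apply to the same trained network. A few perturbations conceal more than 94% of the energy of their inputs, even from a computationally unbounded decoder. Releasing $\omega(d)$ of them exposes almost all the corresponding inputs.

### 3.3 Sketch of Proof

**Theorem 3.3.** About $\sqrt m$ neurons cross the kink at $x_n$. They hardly affect the value of $f$, because their preactivations are nearly zero. However, each changes the gradient by a multiple of $\alpha_iv_i(0)$, of norm about $m^{-1/2}$. These changes add coherently and give the second term of (2).

**Theorem 3.6.** After centering and rescaling, the perturbations become
$$z_n\approx(A+s_nI)x_n,$$
with an unknown symmetric matrix $A$ and unknown scalars $s_n$. If the $s_n$ were all equal, $A$ would be confounded with $\Sigma$. Because they vary, the covariance at level $s$ traces a parabola of matrices,
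$$A\Sigma A+s(A\Sigma+\Sigma A)+s^2\Sigma.$$
A semidefinite program and a regression locate each sample on this parabola. Its coefficients give $\Sigma$, and a Lyapunov equation gives $A$. We then invert $A+s_nI$.

**Theorem 3.7.** By rotation invariance, only the projection of $x_1$ onto the span of the observations can be estimated. For $L=o(d)$, the vectors $x_n$ and $Ax_n$ are jointly almost orthogonal, and $\|Ax_n\|\approx4\|x_n\|$.

Complete proofs are in Appendices A and B.

### 3.4 Comparison with Prior Work and Limitations

**Direction of a perturbation.** Theorem 3.3 of [3] retains only the first term of (2), with a remainder stated to be $\tilde O(1)$. In the mean-shifted example, the omitted multiple of $x_n$ has norm $\Theta(T\sqrt d)$, so their formula needs a leading-order correction. Their proof treats the threshold $C_{\rm thr}$ as $\tilde\Theta(1)$, whereas its definition gives $\tilde O(m^{-1/2})$ for $O(\sqrt m)$ exceptional neurons. Our proofs do not use their theorems.

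**Feature hypothesis.** Our results are compatible with the presence of class features. They show that discarding the images does not, in general, remove the images from the information available to a learner.

**Limitations.** We consider two-layer networks of large polynomial width, and we report no experiments. Theorem 3.4 needs $\lambda\sqrt d$ to be large, which may take very long training for a saturating loss. Theorems 3.6 and 3.7 are asymptotic and use the identity loss. We recover most inputs up to scale, and do not recover their labels. The optimal error for $L=\Theta(d)$ remains open.

## 4 Conclusion

We proved that adversarial perturbations of wide two-layer networks encode the individual inputs at which they were computed. Under a margin condition, principal component analysis exposes their fine detail. Without one, a polynomial-time decoder still recovers the inputs for a broad class of distributions. For Gaussian inputs with random labels, the threshold for reconstruction is of the order of $d$ perturbations.

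## Appendix A. Lemmas

> **Lemma A.1 (Known results).**
>
> (a) [19, Theorems 2.6.7 and 2.14.1] For i.i.d. $W_1,\dots,W_m$, a function $F$, and a suitably measurable class $\mathcal H$ of sets with VC dimension $V\ge1$,
> $$\mathbb E\sup_{H\in\mathcal H}\Big|\sum_i\big((F1_H)(W_i)-\mathbb E[F1_H]\big)\Big|\le C\sqrt{Vm\,\mathbb EF^2}.$$
>
> (b) [20] The Poincaré inequality implies $\|h-\mathbb Eh\|_{L^p}\le C_p\|\nabla h\|_{L^p}$ for $p\ge2$, and exponential concentration of Lipschitz functions.
>
> (c) [21, Theorem 1] Let $X_1,\dots,X_N\in\mathbb R^d$ be independent, with $N\ge d$ and uniformly bounded $\psi_1$ norms of their one-dimensional marginals. Suppose that $\mathbb P(\max_k\|X_k\|>C(Nd)^{1/4})\le e^{-\sqrt d}$. Then $\|\sum_k(X_kX_k^\top-\mathbb EX_kX_k^\top)\|\le C'\sqrt{Nd}$ with probability at least $1-2e^{-c\sqrt d}$.
>
> (d) [22] Semidefinite programming with randomized rounding maximizes a positive semidefinite quadratic form over sign vectors within an expected factor $2/\pi$. Repetition gives the factor $1/2$ with probability tending to one.
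>
> (e) ([23] and a net argument.) Let $X$ be an $L\times d$ standard Gaussian matrix with $L\le d$, and let $Q$ be symmetric and independent of $X$. Then $\|XQX^\top-(\operatorname{tr}Q)I\|=O_P(\|Q\|\sqrt{Ld})$.

Under Assumption 3.5, define $\Delta_x:=\|x\|^2/d-1$, $Q:=\mathbb E[yxx^\top]$, $\Gamma^2:=Nd+N^2\|\mu\|^2$, and
$$M:=\sum_{k\le N}y_kx_k,\qquad s_n:=\frac{\langle M,x_n\rangle}{\|M\|},\qquad A:=-\frac4{\|M\|}\sum_{k\le N}(y_kx_kx_k^\top-Q).$$
The Poincaré inequality gives $\Sigma\preceq KI$. By Lemma A.1(b), for every fixed $p$, vector $e$, and symmetric $B$,
$$\|\langle e,x\rangle\|_{L^p}\le C_p\|e\|,\qquad\|x^\top Bx-\operatorname{tr}B\Sigma\|_{L^p}\le C_p\|B\|_F.\tag{4}$$
In particular, $\Delta_x$ and $\langle x,z\rangle/d$ are $O(d^{-1/2})$ in every $L^p$ when $z$ is an independent copy of $x$.

> **Lemma A.2 (Properties of the sample).** Under Assumption 3.5:
>
> (a) $\|M\|/\Gamma\to1$ in probability, and $\|A\|\le C$ with probability tending to one.
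>
> (b) Let $L/d\to\infty$. With probability tending to one, $\|\frac1L\sum_{n\le L}x_nx_n^\top\|\le2K$, and every interval $\mathcal I$ contains at most a fraction $K|\mathcal I|+o(1)$ of $s_1,\dots,s_L$. Moreover,
> $$\sup_{\|v\|_\infty\le1}\Big\|\frac1L\sum_{n\le L}v_n(x_nx_n^\top-\Sigma)\Big\|_F=o_P(\sqrt d).\tag{5}$$

*Proof.* (a) Let $M_0=M-N\mu$. Then $\mathbb E\|M_0\|^2=N(d-\|\mu\|^2)$ with $\|\mu\|\le C$, and $\operatorname{Var}\|M_0\|^2\le C(Nd^2+N^2d)$. Also, $N\langle\mu,M_0\rangle=O_P(N^{3/2}\|\mu\|)=o_P(\Gamma^2)$. This proves the first claim. For the second, apply Lemma A.1(c) to $x_k1\{y_k=1\}$ and to $x_k1\{y_k=-1\}$. Its hypotheses follow from exponential concentration.

(b) The first claim follows from Lemma A.1(c). The second follows from Lemma A.1(a), since slabs have VC dimension $O(d)$.

For (5), put $X_n=x_nx_n^\top-\Sigma$. Let $\mathcal G$ be the Gram matrix of the $X_n$ with its diagonal set to zero. By (4), the covariance operator $\mathcal C$ of $X_n$ has bounded norm, and $\mathbb E\langle X_1,X_2\rangle^4\le Cd^4$.

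Expand $\mathbb E\operatorname{tr}\mathcal G^4$. Each term with four distinct indices equals $\operatorname{tr}\mathcal C^4\le Cd^2$. Each of the $O(L^3)$ other terms is at most $Cd^4$ by Hölder's inequality. Thus $\|\mathcal G\|=O_P(L\sqrt d+L^{3/4}d)$. Uniformly in $v$,
$$\Big\|\sum_nv_nX_n\Big\|_F^2\le\sum_n\|X_n\|_F^2+L\|\mathcal G\|=O_P(Ld^2+L^2\sqrt d+L^{7/4}d)=o_P(L^2d).\qquad\square$$

## Appendix B. Main Proof

Auxiliary symbols are local to each subsection. We use two elementary bounds:
$$\sin\theta(x,z)\ge\frac{\|x-z\|}{\sqrt d\,\nu_x\nu_z},\qquad\|J(x,z)\|\le2\|x\|+1.\tag{6}$$
The first follows by retaining the components of $\bar x\wedge\bar z$ that involve the last coordinate. The second holds because $(\bar x/\nu_x-\cos\theta\,\bar z/\nu_z)/\sin\theta$ is a unit vector.

### B.1 Proof of Theorem 3.3

Fix $n$, and write $\nu_k=\nu_{x_k}$, $\theta_k=\theta(x_k,x_n)$, and $D_k=\langle x_k,x_n\rangle+1$. The variables $\beta_i=\sqrt m\,\alpha_i$ and $w_i=(\sqrt d\,v_i(0),a_i(0))$ are standard Gaussian. By (1), the preactivation $h_{ik}(t)$ of neuron $i$ on $x_k$ satisfies
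$$h_{ik}(0)=\langle w_i,\bar x_k\rangle,\qquad|h_{ik}(t)-h_{ik}(0)|\le\tau|\beta_i|,\qquad\tau:=\frac T{\sqrt m}\max_{j,k}|\langle x_j,x_k\rangle+1|.$$
Call a quantity *negligible* if, for all subgradient choices, its norm is bounded by one random variable of mean at most $\Xi^Cm^{-1/4}$, with $C$ absolute. Set $\phi'(0)=\gamma$. Then $G_n-\nabla f(x_n;0)=E_1+E_2$, where
$$E_1=\sum_i\alpha_i\sigma_{in}(T)(v_i(T)-v_i(0)),\qquad E_2=\sum_i\alpha_i\big(\sigma_{in}(T)-\phi'(h_{in}(0))\big)v_i(0).$$

**Movement of the weights.** By (1),
$$E_1=\frac1N\sum_ky_kx_k\int_0^T\ell'_k(t)\sum_i\alpha_i^2\sigma_{in}(T)\sigma_{ik}(t)\,dt.$$
Replacing the subgradients by their initial values changes the inner sum by at most
$$\sum_i\alpha_i^2\big(1\{|h_{in}(0)|\le\tau|\beta_i|\}+1\{|h_{ik}(0)|\le\tau|\beta_i|\}\big),$$
which has mean $O(\tau)$. The resulting sum has mean $\Phi(x_k,x_n)$ and variance $O(1/m)$. Hence, up to a negligible term,
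$$E_1=\frac1N\sum_ky_k\lambda_k\Phi(x_k,x_n)x_k.\tag{7}$$

**Neurons near the kink.** Decompose $w_i=\omega_i\bar x_n/\nu_n+w_i^\perp$ orthogonally. Let $v_i^\perp$ be the first $d$ coordinates of $w_i^\perp/\sqrt d$. Call $i$ *near* if $|\omega_i|\le\tau|\beta_i|$. Only near neurons contribute to $E_2$. Replacing $v_i(0)$ by $v_i^\perp$ costs $O(\sqrt m\,\tau^2)$ in mean, which is negligible.

Call a near neuron *exceptional* if $|\langle w_i^\perp,\bar x_k\rangle|\le\tau|\beta_i|(1+\nu_k)$ for some $k\ne n$. Given $\beta_i$, this inequality is independent of $\omega_i$. By (6), it has probability at most $\Xi^C\tau|\beta_i|$. By Cauchy–Schwarz, the sum of $|\alpha_i|\|v_i^\perp\|$ over exceptional neurons has mean at most $\Xi^C\sqrt m\,\tau^{3/2}$, and is negligible.

Define
$$B_i=\frac1N\sum_{k\ne n}y_k\lambda_kD_k\phi'(\langle w_i^\perp,\bar x_k\rangle),\qquad H_i=\nu_n\omega_i+\alpha_iB_i,\qquad b=\frac{\lambda_nD_n}N.$$
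For a near, nonexceptional neuron, $\sigma_{ik}(t)=\phi'(\langle w_i^\perp,\bar x_k\rangle)$ for all $t$ and $k\ne n$. Therefore $|h_{in}(T)-H_i|\le|\alpha_i|b$, and $\sigma_{in}(T)=\phi'(H_i)$ unless $|H_i|\le|\alpha_i|b$. Up to a negligible term, we obtain $E_2=E_3+E_4$ with
$$E_3=\sum_i\alpha_i(\phi'(H_i)-\phi'(\omega_i))v_i^\perp,\qquad\|E_4\|\le\frac{\|S\|}{2\sqrt d},$$
$$S:=\sum_i|\alpha_i|\,1\{|H_i|\le|\alpha_i|b\}\,(I+d\,v_i^\perp v_i^{\perp\top}).$$
The bound on $E_4$ uses $|\langle v,e\rangle|\le(1+d\langle v,e\rangle^2)/(2\sqrt d)$.

**Concentration.** The $\lambda_k$ depend on the initialization, so we work uniformly over $(\lambda_k)\in[0,T]^N$. Only near neurons contribute to $E_3$ or $S$. Their indicators describe halfspaces, or intersections of two halfspaces, in the $N+1$ variables
$$\omega_i,\qquad|\alpha_i|,\qquad\alpha_i\phi'(\langle w_i^\perp,\bar x_k\rangle)\quad(k\ne n).$$
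Apply Lemma A.1(a) to each entry, including the indicator of nearness in $F$. Then $V=O(N)$ and $m\,\mathbb EF^2=O(\tau)$. Thus $E_3$ and $S$ differ negligibly from their means at fixed $(\lambda_k)$.

Integrating over $\omega_i$ gives $\mathbb ES\preceq2bI$. For $E_3$, use $\mathbb P(\omega_i>-s)-\frac12=s/\sqrt{2\pi}+O(|s|^3)$ and
$$\mathbb E\big[\phi'(\langle w_i^\perp,\bar x_k\rangle)v_i^\perp\big]=\frac{1-\gamma}{\sqrt{2\pi}}\cdot\frac{x_k/\nu_k-\cos\theta_k\,x_n/\nu_n}{d\sin\theta_k}.$$
Up to a negligible term,
$$\mathbb EE_3=\frac{1-\gamma}{\nu_n\sqrt{2\pi}}\mathbb E[B_iv_i^\perp]=\frac1N\sum_{k\ne n}y_k\lambda_k\big(J(x_k,x_n)-\Phi(x_k,x_n)x_k\big).$$
The remaining terms are $E_4$ and the summand $k=n$ in (7). Their norms total at most $b/\sqrt d+\lambda_n\|x_n\|/N\le2\lambda_n\sqrt d\,\nu_n^2/N$, plus a negligible term. Markov's inequality and a union bound over $n$ prove the expansion.

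Finally, since the $\alpha_i$ are independent and centered, $\mathbb E\|\nabla f(x_n;0)\|^2\le\sum_i\mathbb E\alpha_i^2\|v_i(0)\|^2=1$. $\square$

### B.2 Proof of Theorem 3.4

By Theorem 3.3,
$$G_n=\frac1N\sum_{k\ne n}a_{nk}x_k-\frac{\kappa\lambda b_n}{\nu_{x_n}^2}x_n+\zeta_n,\qquad\zeta_n:=\nabla f(x_n;0)+\xi_n.$$
The norm and spread conditions, with (6), give $\frac1N\sum_ka_{nk}^2\le C\lambda^2$. Hence $\|\frac1N\sum_ka_{nk}Px_k\|\le C\lambda\sqrt{\Lambda_{r+1}}$.

Put $\varepsilon_n=\sqrt{\Lambda_{r+1}/d}+\|\zeta_n\|/(\lambda\sqrt d)$. By Markov's inequality, outside a further event of probability $\delta$,
$$\frac1N\sum_n\varepsilon_n^2\le C\left(\frac{\Lambda_{r+1}}d+\frac1{N^2}+\frac1{\delta d\lambda^2}\right).$$
The vector $PG_n/(\lambda\sqrt d)$ is within $C\varepsilon_n$ of a multiple of $Px_n$ of length at least $c$. Also, $\|G_n\|\le C\lambda\sqrt d(1+\varepsilon_n)$ by (6).

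Let $W_n$ be the projection of $Pu_n$ onto the line through $Px_n$, and let $E_n=Pu_n-W_n$. It follows that $\|E_n\|\le C\varepsilon_n$, and that $\|W_n\|\ge c$ whenever $\varepsilon_n\le c'$. Stack the $u_n,W_n,E_n$ as rows of $U,W,E$. Since $\|W_n\|\le1$, the norm condition gives $\|W\|^2\le KN\Lambda_{r+1}/d$.

The matrix $U(I-\hat P)$ is a best approximation of $U$ of rank at most $r$. Thus $Y:=UP-U\hat P$ has rank at most $2r$ and satisfies $\|W+E-Y\|_F\le\|W+E\|_F$. Expanding the square yields
$$\|Y\|_F\le2\sqrt{2r}\,\|W\|+2\|E\|_F.$$
Consequently,
$$\frac1N\sum_n\|\hat Pu_n-W_n\|^2\le C\Big(\frac{r\Lambda_{r+1}}d+\frac1N\sum_n\varepsilon_n^2\Big).$$
When $\varepsilon_n\le c'$, the required sine is at most $C\|\hat Pu_n-W_n\|$. The other indices number at most $C\sum_n\varepsilon_n^2$. $\square$

### B.3 Perturbations in High Dimension

Let $\Phi_0=\gamma+2\pi\kappa/3$, $\kappa_0=\kappa/(2\sqrt3)$, and $c_\gamma=\kappa_0/\Phi_0$. Define
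$$z_n^0:=(A+s_nI)x_n,\qquad\rho:=\frac1{\sqrt d}+\sqrt{\frac dN}+\frac{\sqrt N}T+\frac{N\eta}{\sqrt d\,\Gamma}.$$
Assumption 3.5 implies $\rho\to0$.

> **Lemma B.1 (Representation of the gradients).** Under Assumption 3.5, for any sequence $1\le L\le N$,
> $$G_n=\frac{T\Phi_0\|M\|}N\Big[\Big(1-\frac{c_\gamma}2\Delta_{x_n}\Big)p-\frac{c_\gamma}d(z_n^0+e_n)\Big],$$
> where $p$ does not depend on $n$, $\|p-M/\|M\|\|=O_P(\rho)$, and $\frac1L\sum_{n\le L}\|e_n\|^2=O_P(d\rho^2)$.

*Proof.* With probability tending to one, all inputs have norm at most $N$ and, by the density bound, pairwise distances at least $N^{-3}$. Thus Theorem 3.3 applies with $\delta=1/d$.

For independent inputs $x,z$, put $t=\langle x,z\rangle/d$ and $\omega=|t|+|\Delta_x|+|\Delta_z|+d^{-1/2}$. We have $\cos\theta=(1+t)/\sqrt{(2+\Delta_x)(2+\Delta_z)}$. Expanding (2) at $t=\Delta_x=\Delta_z=0$, where $\theta=\pi/3$, gives
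$$J(x,z)=\Big[\Phi_0-\frac{\kappa_0}2(\Delta_x+\Delta_z)+4\kappa_0t\Big]x-\kappa_0tz+V(x,z),\tag{8}$$
$$V=-\Big[\frac{\kappa_0}d+t(\kappa_1t+\kappa_2\Delta_x+\kappa_3\Delta_z)\Big]z+R_1x+R_2.$$
Here the $\kappa_j$ are constants, $|R_1|\le C\omega^2$, and $\|R_2\|\le C\sqrt d\,\omega^3$. For small $\omega$, this is Taylor's theorem. Otherwise, it follows from (6) with $R_1=0$. By (4), $\mathbb E\|V\|^2\le C/d$.

We claim that
$$\mathbb E\big\|\mathbb E[yV\mid z]\big\|^2\le C\eta^2/d^2.\tag{9}$$
For $R_2$, replace $y$ by $\mathbb E[y\mid x]$ and use Cauchy–Schwarz. For $R_1x$, test against a unit vector to obtain $\|\mathbb E[yR_1x\mid z]\|\le C\eta\,\mathbb E[R_1^4\mid z]^{1/4}$. The term $\kappa_0/d$ contributes zero because $\mathbb Ey=0$.

For the other terms, duality and (4) give
$$\|Q\|_F\le C\eta,\qquad\|\mathbb E[y\Delta_xx]\|\le C\eta/\sqrt d,\qquad\|\mu\|\le C\eta.$$
The conditional means of $yt^2$, $yt\Delta_x$, and $yt\Delta_z$ are, respectively,
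$$z^\top Qz/d^2,\qquad\langle\mathbb E[y\Delta_xx],z\rangle/d,\qquad\langle\mu,z\rangle\Delta_z/d.$$
Each is $O(\eta d^{-3/2})$ in $L^4$, which proves (9). By conditional independence,
$$\mathbb E\Big\|\sum_{k\ne n}y_kV(x_k,x_n)\Big\|^2\le C\Big(\frac Nd+\frac{N^2\eta^2}{d^2}\Big)\le\frac{C\rho^2\Gamma^2}d.$$

Now sum (8) over $k\ne n$ with weights $y_k$. The following errors are measured in root mean square over $n\le L$.

- Adding $k=n$ to the explicit terms costs $O_P(\sqrt d)$.
- Dropping $4\kappa_0NQx_n/d$ costs $O_P(N\eta/d)$.
- The remainders in Theorem 3.3, multiplied by $N/T$, cost $O_P(\sqrt d+N/T)$.

All are $O_P(\rho\Gamma/\sqrt d)$. With $M'=\sum_ky_k\Delta_{x_k}x_k$, up to an error of this order,
$$\frac NTG_n=\Phi_0\Big(1-\frac{c_\gamma}2\Delta_{x_n}\Big)M-\frac{\kappa_0}2M'-\frac{\kappa_0\|M\|}d\,z_n^0.$$
We have $\mathbb E\|M'\|^2\le C(N+N^2\eta^2/d)\le C\rho^2\Gamma^2$. Set $p=(M-c_\gamma M'/2)/\|M\|$. Factoring out $p$ leaves a constant multiple of $\Delta_{x_n}M'$, which has the same error order. Lemma A.2(a) completes the proof. $\square$

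> **Lemma B.2 (Centered perturbations).** Suppose also that $L/d\to\infty$. Let $\bar u=\frac1L\sum_{n\le L}u_n$ and $z_n=-(d/c_\gamma)(u_n-\bar u)$. Then $\frac1L\sum_{n\le L}\|z_n-z_n^0\|=o_P(\sqrt d)$.

*Proof.* Separating the $n$th summand of $M$ gives $\mathbb E\langle M,x_n\rangle^2\|x_n\|^2\le C(\Gamma^2d+d^3)\le C\Gamma^2d$. Thus the average of $\|z_n^0\|^2$ is $O_P(d)$.

Put $\hat p=p/\|p\|$. By Lemma B.1, $u_n$ is the normalization of $\hat p+h_n$, where
$$h_n=-\frac{c_\gamma}2\Delta_{x_n}\hat p-\frac{c_\gamma}{d\|p\|}(z_n^0+e_n).$$
The average of $\|h_n\|^2$ is $O_P(1/d)$. For every $h_n$,
$$\|u_n-\hat p-(I-\hat p\hat p^\top)h_n\|\le C\|h_n\|^2.$$
By Lemma A.2 and Cauchy–Schwarz, the average of
$$|\langle\hat p,z_n^0\rangle|\le|\langle A\hat p,x_n\rangle|+|s_n\langle\hat p,x_n\rangle|$$
is $O_P(1)$. Hence $-(d/c_\gamma)(u_n-\hat p)$ differs from $z_n^0$ by $o_P(\sqrt d)$ on average.

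Finally, the mean of the $z_n^0$ is $A(\frac1L\sum_nx_n)+(\frac1L\sum_nx_nx_n^\top)M/\|M\|$, which has norm $O_P(1)$. Centering therefore preserves the estimate. $\square$

### B.4 Proof of Theorem 3.6

**Decoder.** The parameters are a large constant $R$ and a small constant $\tau$. Averages, and the inner product $\langle v,w\rangle=\operatorname{avg}_nv_nw_n$ of sequences, refer to the indices kept in Step 1.

1. Form the $z_n$ of Lemma B.2. Keep those with $\|z_n\|^2\le Rd$, and output $z_n$ for the others. In the matrix of kept rows, lower every singular value exceeding $R\sqrt L$ to $R\sqrt L$. Continue to call the rows $z_n$. Put $q_n=\|z_n\|^2/d$ and $W(v)=\operatorname{avg}_nv_nz_nz_n^\top$.
2. Let $\Pi$ project sequences onto $\{1,q\}^\perp$. By Lemma A.1(d), find a sign vector $v$ attaining at least half the maximum of $\|W(\Pi v)\|_F^2$. Put $\hat B=W(\Pi v)$. If $\|\hat B\|_F\le\tau\sqrt d$, output the $z_n$ and stop.
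3. Put $g_n=z_n^\top\hat Bz_n/d$. Regress $g^2$ on $1,g,q,gq,q^2$ by least squares. Let $2\hat b$ be the coefficient of $gq$, and put $\hat s=g-\hat bq$.
4. Regress $z_nz_n^\top$ on $1,\hat s_n,\hat s_n^2$, obtaining coefficients $U_0,U_1,U_2$. Raise every eigenvalue of $U_2$ below $\tau$ to $\tau$. Solve $\hat AU_2+U_2\hat A=U_1$.
5. Output $\hat x_n=\psi(\hat A+\hat s_nI)z_n$, where $\psi(t)=1/t$ for $|t|\ge\tau^3$ and $\psi(t)=0$ otherwise.

All steps take polynomial time. We restrict to events of probability tending to one on which Step 2 succeeds and Lemmas A.2 and B.2 hold with deterministic $o(\cdot)$ bounds. The rest of the proof is deterministic.

Subtract $(\operatorname{tr}A\Sigma/d)I$ from $A$, and add the same bounded scalar to every $s_n$. This preserves $z_n^0$, so we may assume $\operatorname{tr}A\Sigma=0$. Put $B=A\Sigma+\Sigma A$ and $a=\operatorname{tr}(A^2\Sigma)/d$.

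**Step 1: bounded data.** Choosing signs in (5) shows, uniformly over symmetric $H$ of bounded norm, that
$$\frac1L\sum_{n\le L}|x_n^\top Hx_n-\operatorname{tr}H\Sigma|=o(d).\tag{10}$$
Thus all but $o(L)$ indices satisfy $d/2\le\|x_n\|^2\le2d$ and $\|z_n-z_n^0\|=o(\sqrt d)$. Call these indices regular. Since $\frac1L\sum_ns_n^2\le C$, the discarded fraction is at most $C/R+o(1)$. Fix $R$ large enough that this is below $\min(\varepsilon,1)/2$.

Kept regular indices satisfy $|s_n|\le C\sqrt R$. For the analysis, reset $x_n=0$ and $s_n=0$ at the irregular indices. This preserves (5), (10), and the interval bound. The matrix of kept $z_n^0$ now has norm at most $C\sqrt{RL}\le R\sqrt L$, for large $R$.

Clipping singular values is the Frobenius projection onto a convex set containing this matrix. It also multiplies the data matrix on the right by a contraction. After Step 1, therefore,
$$\operatorname{avg}\|z_n-z_n^0\|^2=o(d),\qquad\|z_n\|^2\le Rd,$$
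and both matrices have norm at most $R\sqrt L$.

From here on, $C$ and $c$ may depend on $R$, but not on $\tau$. For sequences, $\approx$ means a difference of root mean square $o(1)$. For matrices, it means a difference of Frobenius norm $o(\sqrt d)$. The preceding bounds, (5), and (10) give, uniformly for bounded $\|v\|_\infty$ and $\|H\|$,
$$\|W(v)\|=O(1),\qquad W(v)\approx\langle v,1\rangle A\Sigma A+\langle v,s\rangle B+\langle v,s^2\rangle\Sigma,\tag{11}$$
$$z_n^\top Hz_n/d\approx\big[\operatorname{tr}(HA\Sigma A)+s_n\operatorname{tr}(HB)+s_n^2\operatorname{tr}(H\Sigma)\big]/d.\tag{12}$$
In particular, $q\approx a+s^2$.

The Gram matrix of $1,s,\dots,s^4$ eventually has least eigenvalue at least $c$. Indeed, every weak limit of the empirical law of $s$ is supported on $[-C,C]$ and has density at most $C$. These laws form a compact family, and no nonzero polynomial vanishes almost everywhere under any of them.

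**Step 2: the linear coefficient.** The Gram bound shows that $\Pi$ is bounded in $\ell^\infty$ and that $\operatorname{avg}|\Pi s|\ge c$. By (11), $W(\Pi v)\approx\langle v,\Pi s\rangle B$. Hence
$$\hat B\approx\beta B\quad\text{for some }|\beta|\le C,\qquad\|\hat B\|_F\ge c\|B\|_F-o(\sqrt d).$$

Suppose that the decoder stops here. Then $\|A\|_F\le K\|B\|_F/2\le C\tau\sqrt d$ for large $d$, so $\operatorname{avg}\|z_n-s_nx_n\|^2\le C\tau^2d$. Only a fraction $C\sqrt\tau+o(1)$ of the indices have $|s_n|<\sqrt\tau$. The error on the kept indices is therefore at most $C\sqrt\tau+o(1)$.

**Step 3: the scalars.** Otherwise, $|\beta|\|B\|_F\ge\tau\sqrt d/2$ for large $d$. By (12), $g\approx b_0+b_1s+b_2s^2$ with bounded coefficients, where
$$b_1=\beta\|B\|_F^2/d+o(1),\qquad c\tau^2\le|b_1|\le C.$$
With $b'=b_0-b_2a$, we have
$$g-b_2q-b'\approx b_1s,\qquad(g-b_2q-b')^2\approx b_1^2(q-a).$$
The second relation expresses $g^2$, up to $\approx$, in terms of the five regressors, with coefficient $2b_2$ on $gq$.

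This regression is well conditioned for fixed $\tau$. To see this, note that
$$1,\quad g-b_2q,\quad q,\quad(g-b_2q)q,\quad q^2$$
approximate polynomials in $s$ of degrees $0,\dots,4$, with leading coefficients $1,b_1,1,b_1,1$. Thus $\hat b=b_2+o(1)$. The sequence $\hat s$ is bounded and satisfies $\hat s\approx s':=b_1s+b'$.

**Step 4: the matrix.** Put $A'=b_1A-b'I$, $x_n'=x_n/b_1$, and $\Sigma'=\Sigma/b_1^2$. Then $z_n^0=(A'+s_n'I)x_n'$. Each regression coefficient in Step 4 equals $W(v)$ for a bounded member $v$ of the basis dual to $1,\hat s,\hat s^2$. By (11),
$$U_2\approx\Sigma',\qquad U_1\approx A'\Sigma'+\Sigma'A'.$$
For small $\tau$, we have $\Sigma'\succeq\tau I$, so raising the eigenvalues preserves $U_2\approx\Sigma'$. Therefore
$$(\hat A-A')U_2+U_2(\hat A-A')\approx0.$$
The map $H\mapsto HU_2+U_2H$ has least eigenvalue at least $2\tau$. Thus $\hat A\approx A'$.

**Step 5: inversion.** Let $P_n$ be the spectral projection of $\hat A+\hat s_nI$ onto $(-\tau^3,\tau^3)$. Then
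$$\hat x_n-x_n'=\psi(\hat A+\hat s_nI)\big[z_n-(\hat A+\hat s_nI)x_n'\big]-P_nx_n'.$$
By Steps 3 and 4 and the bound on the sample covariance, the first term has mean square $o(d)$.

For the second term, partition the range of $\hat s$ into boundedly many intervals $\mathcal I$ of length $\tau^3$. Each contains a fraction at most $C\tau^3/|b_1|+o(1)\le C\tau+o(1)$ of the indices. Let $P_{\mathcal I}$ be the spectral projection of $\hat A$ onto the $\tau^3$-neighborhood of $-\mathcal I$. Then $P_n\preceq P_{\mathcal I}$ when $\hat s_n\in\mathcal I$, and $\sum_{\mathcal I}\operatorname{rank}P_{\mathcal I}\le4d$. By (10),
$$\operatorname{avg}\|P_nx_n\|^2\le C\tau\sum_{\mathcal I}\operatorname{tr}(P_{\mathcal I}\Sigma)+o(d)\le C\tau d+o(d).$$
Regular indices satisfy $\|x_n'\|^2\ge d/(2b_1^2)$, so the error on the kept indices is at most $C\tau+o(1)$.

In either branch, choosing $\tau$ small after $R$ makes the total error at most $\varepsilon$ for large $d$. $\square$

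### B.5 Proof of Theorem 3.7

Let $\mathcal V=\operatorname{span}(u_1,\dots,u_L)$. Given the labels, the joint law of the inputs and perturbations is rotation invariant. Condition on the observations, on $P_{\mathcal V}x_1$, and on $\|x_1\|$. The remaining component of $x_1$ is then uniform on a sphere in $\mathcal V^\perp$. Hence every estimator satisfies
$$\mathbb E\cos^2\angle(\hat x_1,x_1)\le\mathbb E\frac{\|P_{\mathcal V}x_1\|^2}{\|x_1\|^2}+\frac1{d-L}.\tag{13}$$

Here $Q=0$, $\eta=0$, and $\rho=O(d^{-1/2})$. By Lemma B.1, $\mathcal V$ lies in the span of $p$ and the $z_n^0+e_n$ for $n\le L$. Moreover, $\sum_{n\le L}\|e_n\|^2=O_P(L)=o_P(d)$.

Since the labels are independent signs,
$$\operatorname{tr}\sum_ky_kx_kx_k^\top=O_P(d\sqrt N),\qquad\Big\|\sum_ky_kx_kx_k^\top\Big\|_F^2=\sum_k\|x_k\|^4+O_P(Nd)=Nd^2(1+o_P(1)).$$
Also, $\|M\|^2=Nd(1+o_P(1))$. Thus $\operatorname{tr}A/d\to0$ and $\operatorname{tr}A^2/d\to16$ in probability.

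Deleting the first $L$ samples changes $M$ by $O_P(\sqrt{Ld})$, and changes $\sum_ky_kx_kx_k^\top$ by $O_P(d)$ in operator norm. Therefore $A$ and $p$ are within $o_P(1)$ of a bounded matrix $A^\circ$ and a unit vector $p^\circ$ that are independent of $x_1,\dots,x_L$.

Apply Lemma A.1(e) to $I$, $A^\circ$, and $(A^\circ)^2$, and note that
$$\sum_{n\le L}\big(\langle p^\circ,x_n\rangle^2+\langle A^\circ p^\circ,x_n\rangle^2\big)=O_P(L).$$
It follows that the Gram matrix of the $2L+1$ vectors
$$p,\qquad\frac{x_n}{\sqrt d},\qquad\frac{Ax_n}{4\sqrt d}\qquad(n\le L)$$
is $I+o_P(1)$ in operator norm.

Now consider $p$ together with the vectors $(z_n^0+e_n)/\sqrt{d(16+s_n^2)}$. They are combinations of the preceding vectors with orthonormal coefficient vectors, up to a total Frobenius error $o_P(1)$. Their Gram matrix is therefore also $I+o_P(1)$. Their inner products with $x_1/\sqrt d$ form a vector within $o_P(1)$ of one whose only nonzero entry is $s_1/\sqrt{16+s_1^2}$. Consequently,
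$$\frac{\|P_{\mathcal V}x_1\|^2}{\|x_1\|^2}\le\frac{s_1^2}{16+s_1^2}+o_P(1).$$

Finally, $s_1=(\langle M-y_1x_1,x_1\rangle+y_1\|x_1\|^2)/\|M\|$ converges in law to $\mathcal N(0,1)$. Boundedness and (13) give the first inequality of the theorem. The second is Jensen's inequality for the concave function $t\mapsto t/(16+t)$. $\square$
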